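# Optimal Sparse Approximation of Projected Gaussian Markov Random Fields for High-Dimensional Discrete Optimization via Simulation

Claude

*Autonomous unpublished manuscript*

This article studies the region-layer model of the projected Gaussian Markov improvement algorithm (pGMIA), which averages a lattice Gaussian Markov random field (GMRF) over some of its dimensions. Li and Song [2024] replace the dense precision matrix of this model with a sparse one. Their element-wise error bound diverges as the prior correlation grows stronger, and we show that the error itself can be arbitrarily large in spectral norm. We then prove that a scalar correction of the diagonal gives a matrix within a factor $\kappa_*\approx1.4697$ of the exact precision matrix, for every dimension, box size, and feasible hyperparameter. The corrected matrix never has a larger spectral-norm error than the original, and no fixed neighborhood radius can improve $\kappa_*$. For higher accuracy, we construct a sum of $m$ independent nearest-neighbor GMRFs with uniform relative error $O(m^{1/4}e^{-\pi\sqrt{2m}})$, and we prove a lower bound of the same order. The guarantees extend to posterior variances and to the complete expected improvement.

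Additional Key Words and Phrases: Gaussian Markov random field, discrete optimization via simulation, projection, spectral equivalence, rational approximation

## 1 INTRODUCTION

In **discrete optimization via simulation (DOvS)**, one minimizes the expected output of a stochastic simulator over a finite set. When this set is a high-dimensional box of integer points, most solutions are never simulated, and their performance must be inferred. Salemi et al. [2019] base this inference on a **Gaussian Markov random field (GMRF)** and choose solutions by **complete expected improvement (CEI)**. The precision matrix is sparse, but its order grows exponentially in the dimension.

Two remedies have been developed. Avci et al. [n.d.] adopt a prior that is a sum of low-dimensional GMRFs. Li and Song [2024] keep the original prior and average it over a batch of dimensions. Their **projected Gaussian Markov improvement algorithm (pGMIA)** uses the resulting *region-layer* field to decide where to search. Averaging destroys the Markov property, as is also known in image analysis, where Krishnamachari and Chellappa [1997] fit Markov surrogates to coarsened fields. The pGMIA therefore rests on Theorem 2.1 of Li and Song [2024], which bounds the error of a particular sparse surrogate. To our knowledge, it is the best available guarantee for this model.

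That theorem has three limitations. First, it is element-wise, whereas posterior inference depends on quadratic forms, and the conversion costs a factor equal to the number of region-layer nodes. Second, the bound diverges as the hyperparameters approach the boundary of their feasible set, which is where the prior describes long-range dependence. Third, it does not say how accurate a sparse surrogate could be.

Rational approximation offers general tools for such questions. Beckermann et al. [2021] obtain geometrically decreasing relative errors for Markov functions, a class that includes the function arising here. Their rate depends on the spectral intervals and degenerates for large, strongly correlated instances. Bolin et al. [2024] approximate Matérn processes by sums of independent Markov processes, with root-exponential bounds on the absolute covariance error. We use the same kind of representation, but seek a relative error that is uniform over all projected GMRFs.

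In this article, we determine the best uniform accuracy in two settings.

(i) *One sparse precision matrix.* A diagonal shift of the Li–Song matrix is within a factor $\kappa_*<3/2$ of the exact precision matrix in every instance (Theorem 3.2). The constant is optimal, even if any fixed larger neighborhood is allowed (Theorem 3.3).

(ii) *A sum of $m$ sparse fields.* The optimal worst-case relative error has exact order $m^{1/4}e^{-\pi\sqrt{2m}}$ (Theorem 4.1).

The main new ingredient is a monotonicity property of the survival probability of a random walk in a box (Lemma 3.1). We combine it with classical tools: the single-crossing comparison of reliability theory [Barlow and Proschan 1975], the nodes of Ganelius [1976], the integral estimate of Newman [1964], and the antipodal argument of Fisher and Micchelli [1980].

Section 2 describes the model. Sections 3 and 4 treat the two settings, and Section 5 concludes. Proofs are in the appendices.

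## 2 GAUSSIAN MARKOV RANDOM FIELDS AND PROJECTION

We write $\mathbf A\preceq\mathbf B$ if $\mathbf B-\mathbf A$ is positive semidefinite, and $\|\cdot\|_2$ for the spectral norm. The standard normal density and distribution function are $\phi$ and $\Phi$.

### 2.1 Single-Layer GMRF

The solution space is a box in $\mathbb Z^d$ with $k_i\ge2$ values in dimension $i$. The responses have prior $\mathcal N(\beta\mathbf 1,\mathbf Q^{-1})$. The diagonal entries of $\mathbf Q$ equal $\theta_0>0$, the entries joining neighbors in dimension $i$ equal $-\theta_0\theta_i$, and all others vanish. The hyperparameters are feasible if $\theta_i\ge0$ and
$$\delta\triangleq1-2c_1>0,\qquad c_1\triangleq\sum_{i=1}^d\theta_i .$$
Let $\mathbf D_k$ be the $k\times k$ tridiagonal matrix with $2$ on the diagonal and $-1$ next to it. Then $\mathbf Q/\theta_0$ is $\delta\mathbf I$ plus the Kronecker sum of the matrices $\theta_i\mathbf D_{k_i}$.

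### 2.2 Projected GMRF

The region-layer field averages the responses over the first $d_1$ dimensions and retains the other $d_2=d-d_1\ge1$. Put
$$K_s=\prod_{i\le d_1}k_i,\quad K_r=\prod_{i>d_1}k_i,\quad k_{\min}=\min_{i\le d_1}k_i,\quad a_1=\sum_{i\le d_1}\theta_i,\quad \mathbf P=\mathbf I_{K_r}\otimes\mathbf 1_{K_s}^\top .$$
Its covariance matrix is $\boldsymbol\Sigma=K_s^{-2}\mathbf P\mathbf Q^{-1}\mathbf P^\top$. The pGMIA approximates $\boldsymbol\Sigma^{-1}$ by $\mathbf T=\mathbf{PQP}^\top$. This is exact if $a_1=0$, so we assume $a_1>0$. An *instance* is a choice of $d_1$, $d_2$, side lengths, and feasible hyperparameters.

When all $k_i>2$, Theorem 2.1 of Li and Song [2024] bounds the absolute entries of $\boldsymbol\Sigma\mathbf T-\mathbf I$ by those of
$$\frac{4c_2^2}{k_{\min}}\mathbf I+\frac{2a_1c_1c_2}{\delta}\Big(\frac2{k_{\min}}+1-\prod_{i\le d_1}\frac{k_i-2}{k_i}\Big)\mathbf 1\mathbf 1^\top, \tag{1}$$
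where $c_2=\max\{2a_1,\theta_{d_1+1},\dots,\theta_d\}$.

We work with a spectral description. Let $\mathbf L$ be the Kronecker sum of $\theta_i\mathbf D_{k_i}$ over $i\le d_1$, and let $\mathbf H$ be $\delta\mathbf I$ plus the Kronecker sum over $i>d_1$. Both are positive definite, and $\mathbf Q=\theta_0(\mathbf H\otimes\mathbf I+\mathbf I\otimes\mathbf L)$. The smallest eigenvalue of $\mathbf H$ is
$$s_0=\delta+4\sum_{i>d_1}\theta_i\sin^2\frac{\pi}{2k_i+2}.$$
Let $\mathbf u=\mathbf 1/\sqrt{K_s}$, and let $\lambda$ be the positive random variable satisfying $\mathrm E f(\lambda)=\mathbf u^\top f(\mathbf L)\mathbf u$ for all $f$. Define
$$h(t)=\mathrm Ee^{-t\lambda},\qquad G(s)=\mathrm E\frac1{s+\lambda}=\int_0^\infty e^{-st}h(t)\,dt,\qquad \bar\lambda=\mathrm E\lambda=\sum_{i\le d_1}\frac{2\theta_i}{k_i}.$$
Diagonalizing $\mathbf H$ gives
$$\boldsymbol\Sigma=(K_s\theta_0)^{-1}G(\mathbf H),\qquad \mathbf T=K_s\theta_0(\mathbf H+\bar\lambda\mathbf I). \tag{2}$$
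Moreover, $h(t)=\prod_{i\le d_1}h_{k_i}(\theta_it)$, where the sine eigenvectors of $\mathbf D_k$ give
$$h_k(t)\triangleq\frac{\mathbf 1^\top e^{-t\mathbf D_k}\mathbf 1}{k}=\sum_{j\le k,\ j\text{ odd}}\frac{2\cot^2\frac{j\pi}{2k+2}}{k(k+1)}\exp\Big(-4t\sin^2\frac{j\pi}{2k+2}\Big). \tag{3}$$
Thus $G(s)$ is a one-dimensional integral whose integrand costs $O(\sum_{i\le d_1}k_i)$ operations. No matrix of order $K_s$ is needed to evaluate it.

## 3 OPTIMAL SPARSE PRECISION MATRIX

Section 3.1 introduces the corrected matrix and bounds its error. Section 3.2 shows that the bound cannot be improved.

### 3.1 Diagonal Correction

For $\sigma>0$, define
$$W_\sigma(s)=\int_0^\infty e^{-st-\sigma\sqrt t}\,dt,\qquad \kappa_*=\sup_{s\ge0}\frac1{(s+\frac12)W_1(s)} .$$
Appendix A shows that $\kappa_*=1+2z_*^2/(1+z_*^2)^2<3/2$, where $z_*$ is the unique positive root of
$$\frac{\Phi(-z)}{\phi(z)}=\frac{z^3+3z}{z^4+4z^2+1}.$$
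Numerically, $z_*\approx0.778$ and $\kappa_*\approx1.4697$.

**Lemma 3.1.** *In every instance, $-\log h(t)/\sqrt t$ is nondecreasing on $(0,\infty)$. Furthermore, $1/G(s)\le\kappa_*\,(s+1/G(0))$ for all $s\ge0$.*

See Appendix A for the proof. The monotonicity is preserved under products and under rescaling of time, which is why the bound involves neither the dimension nor the hyperparameters.

Let $\psi(s)=1/G(s)-s$. We propose the precision matrix
$$\widehat{\mathbf T}\triangleq K_s\theta_0\big(\mathbf H+\psi(s_0)\mathbf I\big)=\mathbf T-K_s\theta_0\big(\bar\lambda-\psi(s_0)\big)\mathbf I. \tag{4}$$
Since $\psi>0$, it has the parametric form of Section 2.1 on the region-layer box, with feasible hyperparameters. It has the same sparsity pattern as $\mathbf T$ and requires one evaluation of $G$.

**Theorem 3.2.** *Let $\varepsilon_0=\|\boldsymbol\Sigma\mathbf T-\mathbf I\|_2$. In every instance,*
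$$\widehat{\mathbf T}\preceq\boldsymbol\Sigma^{-1}\preceq\min\{\kappa_*,\,1+\varepsilon_0\}\,\widehat{\mathbf T}\qquad\text{and}\qquad \varepsilon_0\le\frac{2a_1}{k_{\min}\delta}\min\Big\{1,\frac{a_1}\delta\Big\}. \tag{5}$$
*In particular,*
$$\|\boldsymbol\Sigma\widehat{\mathbf T}-\mathbf I\|_2\le\min\Big\{1-\frac1{\kappa_*},\ \frac{\varepsilon_0}{1+\varepsilon_0}\Big\}<\frac13 .$$

The proof is in Appendix B. The bound on $\varepsilon_0$ does not involve $K_r$, and we verify there that it never exceeds the spectral norm of (1). For fixed hyperparameters, the errors of both $\mathbf T$ and $\widehat{\mathbf T}$ are $O(1/k_{\min})$.

The two matrices behave differently when the correlation length is comparable to the size of the box. Take $d_1=d_2=1$, $k_1=k_2=k$, and $\theta_1=\theta_2=\theta=1/(4+k^{-2})$. Then $s_0\le11\theta/k^2$, $\bar\lambda=2\theta/k$, and $1/G(0)=12\theta/((k+1)(k+2))$. By (2) and Lemma 3.1,
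$$1+\varepsilon_0\ge\bar\lambda\,G(s_0)\ge k/18 .$$
The error of $\mathbf T$ therefore grows without bound as the grid is refined, while that of $\widehat{\mathbf T}$ stays below $1/3$.

### 3.2 Optimality of the Constant

One might hope to reduce $\kappa_*$ by letting the coefficients vary from node to node, or by enlarging the neighborhoods. Neither helps in the worst case.

**Theorem 3.3.** *Fix $1\le\kappa<\kappa_*$ and integers $b,k_0\ge1$. There is an instance with $d_2=1$ and all $k_i\ge k_0$ for which no symmetric matrix $\mathbf U$ with $U_{xy}=0$ for $|x-y|>b$ satisfies $\mathbf U\preceq\boldsymbol\Sigma^{-1}\preceq\kappa\mathbf U$.*

See Appendix C for the proof. The extremal instances average over many dimensions, which is the setting that motivates projection.

## 4 MULTI-COMPONENT APPROXIMATION

To go below $\kappa_*$, we model the region layer as a sum of independent sparse fields. Section 4.1 gives the optimal error, and Section 4.2 gives its consequence for sampling decisions.

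### 4.1 Optimal Error Rate

For $p_j\ge0$ and $\lambda_j>0$, consider
$$\boldsymbol\Sigma_m=(K_s\theta_0)^{-1}\sum_{j=1}^mp_j(\mathbf H+\lambda_j\mathbf I)^{-1}. \tag{6}$$
This is the covariance of a sum of at most $m$ independent nearest-neighbor GMRFs. Given independent noisy observations of the sum at individual nodes, the joint precision matrix of the components has order at most $mK_r$ and at most $2d_2+m$ nonzero entries per row.

**Theorem 4.1.** *There are absolute constants $c,C>0$ such that the following hold for all $m\ge1$, with $e_m=m^{1/4}e^{-\pi\sqrt{2m}}$.*

*(a) Every instance admits a matrix of the form (6) with $\boldsymbol\Sigma\preceq\boldsymbol\Sigma_m\preceq(1+Ce_m)\boldsymbol\Sigma$.*

*(b) There is an instance with $d_2=1$ and $K_r$ even that has the following property. Let $\mathbf S$ be symmetric, and let its block joining the first and last $K_r/2$ nodes have rank at most $m$. If $(1-\varepsilon)\boldsymbol\Sigma\preceq\mathbf S\preceq(1+\varepsilon)\boldsymbol\Sigma$, then $\varepsilon\ge ce_m$.*

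Parts (a) and (b) are proved in Appendices D and E. The construction in (a) is explicit: $p_j$ and $\lambda_j$ come from a generalized eigenvalue problem of order at most $m$, whose entries are determined by values and derivatives of $G$.

The off-diagonal block of a positive definite matrix has the same rank as that of its inverse. Hence (b) covers all sums of $m$ independent nearest-neighbor fields, with arbitrary node-dependent coefficients. It also covers precision matrices of bandwidth $m$ and state-space models with $m$ latent variables per node. As $\varepsilon\to0$, uniform relative error $\varepsilon$ therefore requires, and is achieved by,
$$m=(1+o(1))\,\frac{\log^2(1/\varepsilon)}{2\pi^2}$$
components.

### 4.2 Posterior Inference

Fix the region-layer observations, their noise variances, and the sample-best node $\tilde{\mathcal R}$. Under the exact prior $\mathcal N(\beta\mathbf 1,\boldsymbol\Sigma)$, let $\mathbf M$ be the posterior mean vector. For a node $\mathcal R$, consider the response at $\tilde{\mathcal R}$ minus the response at $\mathcal R$. Let $V$ be the posterior variance of this difference, and let $\mathrm{CEI}$ be the posterior mean of its positive part. A subscript $\mathbf S$ denotes the same quantities under the prior covariance $\mathbf S$.

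**Corollary 4.2.** *If $\boldsymbol\Sigma\preceq\mathbf S\preceq(1+\varepsilon)\boldsymbol\Sigma$, then $V\le V_{\mathbf S}\le(1+\varepsilon)V$ and*
$$|\mathrm{CEI}_{\mathbf S}-\mathrm{CEI}|\le\varepsilon\sqrt V\Big(\sqrt{(\mathbf M-\beta\mathbf 1)^\top\boldsymbol\Sigma^{-1}(\mathbf M-\beta\mathbf 1)}+\tfrac15\Big).$$
*This applies to $\widehat{\mathbf T}^{-1}$ with $\varepsilon=\min\{\kappa_*-1,\varepsilon_0\}$, and to $\boldsymbol\Sigma_m$ with $\varepsilon=Ce_m$.*

See Appendix F for the proof.

The results also apply when there are more than two layers. Fix some coordinates and condition on the responses outside the resulting sub-box. The field on the sub-box again has a precision matrix of the form in Section 2.1. Each layer can thus be approximated directly from this conditional field, so approximation errors do not compound across layers.

## 5 CONCLUSIONS

A projected GMRF is always within a factor $\kappa_*$ of a nearest-neighbor GMRF, and the latter differs from the pGMIA's model only by a diagonal shift. No fixed neighborhood gives a smaller universal factor. With $m$ independent components, the optimal uniform error has order $m^{1/4}e^{-\pi\sqrt{2m}}$.

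These statements concern inference at given hyperparameters. We have not optimized the constants in Theorem 4.1 or run experiments. The effect of the new models on hyperparameter estimation and on finite-budget search performance remains to be studied.

## REFERENCES

H. Avci, B. L. Nelson, E. Song, and A. Wächter. n.d. Dice and slice simulation optimization for high-dimensional discrete problems. Manuscript.

R. E. Barlow and F. Proschan. 1975. *Statistical Theory of Reliability and Life Testing*. Holt, Rinehart and Winston.

B. Beckermann, J. Bisch, and R. Luce. 2021. On the rational approximation of Markov functions, with applications to the computation of Markov functions of Toeplitz matrices. arXiv:2106.05098.

D. Bolin, V. Mehandiratta, and A. B. Simas. 2024. Linear cost and exponentially convergent approximation of Gaussian Matérn processes on intervals. arXiv:2410.13000.

V. Druskin, L. Knizhnerman, and M. Zaslavsky. 2009. Solution of large scale evolutionary problems using rational Krylov subspaces with optimized shifts. *SIAM J. Sci. Comput.* 31, 3760–3780.

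S. D. Fisher and C. A. Micchelli. 1980. The $n$-width of sets of analytic functions. *Duke Math. J.* 47, 789–801.

T. Ganelius. 1976. Rational approximation in the complex plane and on the line. *Ann. Acad. Sci. Fenn. Ser. A I Math.* 2, 129–145.

A. P. Jang and S. Haber. 2001. Numerical indefinite integration of functions with singularities. *Math. Comp.* 70, 205–221.

S. Krishnamachari and R. Chellappa. 1997. Multiresolution Gauss–Markov random field models for texture segmentation. *IEEE Trans. Image Process.* 6, 251–267.

X. Li and E. Song. 2024. Projected Gaussian Markov improvement algorithm for high-dimensional discrete optimization via simulation. *ACM Trans. Model. Comput. Simul.* 34, 3, Article 14.

D. J. Newman. 1964. Rational approximation to $|x|$. *Michigan Math. J.* 11, 11–14.

P. Salemi, E. Song, B. L. Nelson, and J. Staum. 2019. Gaussian Markov random fields for discrete optimization via simulation: Framework and algorithms. *Oper. Res.* 67, 250–266.

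K. Tanaka, T. Okayama, and M. Sugihara. 2016. An optimal approximation formula for functions with singularities. arXiv:1610.06844.

## A PROOF OF LEMMA 3.1

**Monotonicity.** By the product formula for $h$, it suffices to treat $h_k$. Differentiating $-\log h_k(t)/\sqrt t$, we must show
$$-2t\,h_k'(t)\ge-h_k(t)\log h_k(t). \tag{7}$$

*Case 1: $t\ge(k+1)^2/18$.* Write the first term of (3) as $we^{-\mu t}$. Since $\sin x\ge3x/\pi$ on $[0,\pi/6]$, we have $\mu\ge9/(k+1)^2$, so $\mu t\ge1/2$. Since $\cot^2x\ge x^{-2}-1$,
$$w\ge\frac{2}{k(k+1)}\Big(\frac{4(k+1)^2}{\pi^2}-1\Big)\ge\frac8{\pi^2}>e^{-1/2}.$$
All decay rates in (3) are at least $\mu$. Hence
$$-\log h_k\le\mu t+\tfrac12\le2\mu t\le-2t\,h_k'/h_k .$$

*Case 2: $t\le(k+1)^2/18$.* Let $X_t$ be a random walk that starts at $1$, jumps to each neighbor at rate one, and is stopped at $0$. Let $q(t)=\mathrm P(X_t>0)$, and let $q_k(t)$ be the probability that the walk stays in $\{1,\dots,k\}$ up to time $t$. The vector $\mathbf D_k\mathbf 1$ is the indicator of the two endpoints, so $-h_k'=2q_k/k$.

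The reflection principle and Fourier inversion give
$$q(t)=\frac1\pi\int_0^\pi(1+\cos\omega)e^{-2t(1-\cos\omega)}d\omega .$$
Substituting $x=2\sqrt t\sin(\omega/2)$,
$$\sqrt t\,q(t)=\frac2\pi\int_0^{2\sqrt t}\sqrt{1-\frac{x^2}{4t}}\;e^{-x^2}dx,\quad\text{which increases to }\frac1{\sqrt\pi}. \tag{8}$$

We have $\mathrm EX_t=1$. The generator maps $x^3$ to $6x$, so $\mathrm EX_t^3=1+6t$. Hölder's inequality gives $1\le(1+6t)^{1/3}q^{2/3}$. Together with Doob's inequality for the nonnegative submartingale $X_t^3-X_t$, this yields, for all $t$,
$$q(t)^2\ge\frac1{1+6t},\qquad 0\le q(t)-q_k(t)\le\frac{6t}{k(k+1)(k+2)}. \tag{9}$$

Put $g=4tq(t)/k$. By (8) and the bound on $t$,
$$1-h_k(t)\le\frac2k\int_0^tq\le g\le\frac4k\sqrt{\frac t\pi}<1 .$$
Also $1+6t\le(k+1)(k+2)/3$, because $k\ge2$. So (9) gives $q-q_k\le2tq^2/k=gq/2$, and therefore
$$-2t\,h_k'=4tq_k/k\ge g-g^2/2 .$$
With $y=1-h_k\le g$, we have $-(1-y)\log(1-y)\le y-y^2/2\le g-g^2/2$. This proves (7).

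**Comparison.** Rescale $\lambda$ and $s$ by a common factor so that $G(0)=2$. Then $h(t)$ and $e^{-\sqrt t}$ have equal integrals. The function $-\log h(t)/\sqrt t$ increases from $0$ to $\infty$, so $h(t)-e^{-\sqrt t}$ is nonnegative before some $t_0$ and nonpositive after it. It follows that
$$\int_0^\infty\chi(t)\big(h(t)-e^{-\sqrt t}\big)dt=\int_0^\infty\big(\chi(t)-\chi(t_0)\big)\big(h(t)-e^{-\sqrt t}\big)dt$$
is nonnegative for nonincreasing $\chi$ and nonpositive for nondecreasing $\chi$. Taking $\chi(t)=e^{-st}$ gives $G\ge W_1$. Thus $1/G(s)\le\kappa_*(s+\frac12)$, which is the second assertion. ∎

We record two further consequences under the normalization $G(0)=2$. For $x>0$ and integers $\ell\ge1$,
$$\mathrm P(\lambda>x)\le2\big(1-xG(x)\big)\le2x\int_0^\infty e^{-xt}\sqrt t\,dt=\sqrt{\pi/x}, \tag{10}$$
$$\mathrm E\lambda^{-\ell}=\int_0^\infty\frac{t^{\ell-1}h(t)}{(\ell-1)!}\,dt\le\int_0^\infty\frac{t^{\ell-1}e^{-\sqrt t}}{(\ell-1)!}\,dt=\frac{(2\ell)!}{\ell!}\le(2\ell)^\ell. \tag{11}$$

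**Value of $\kappa_*$.** Let $s=1/(2z^2)$, $r(z)=\Phi(-z)/\phi(z)$, and $v(z)=z^4+4z^2+1$. Integration by parts gives
$$(s+\tfrac12)W_1(s)=J(z)\triangleq(1+z^2)(1-zr(z)).$$
Since $r'=zr-1$, we have $J'=z^3+3z-vr$. The function $\phi J'/v$ equals $-1/2$ at $0$, tends to $0$ at infinity, and has derivative $4\phi(z)(1-z^2)/v^2$. It therefore has exactly one positive zero $z_*$. This zero lies in $(0,1)$ and minimizes $J$. Substituting $r(z_*)=(z_*^3+3z_*)/v(z_*)$ gives $\kappa_*=v(z_*)/(1+z_*^2)^2<3/2$.

## B PROOF OF THEOREM 3.2

Jensen's inequality gives $\psi\le\bar\lambda$ and $\psi'(s)=\mathrm E[(s+\lambda)^{-2}]/G(s)^2-1\ge0$. By (2), $\boldsymbol\Sigma\mathbf T-\mathbf I=\epsilon(\mathbf H)$, where
$$\epsilon(s)=(s+\bar\lambda)G(s)-1=(\bar\lambda-\psi(s))G(s)=\frac1{s+\bar\lambda}\,\mathrm E\frac{(\lambda-\bar\lambda)^2}{s+\lambda}.$$
The middle expression is nonnegative and nonincreasing, so $\varepsilon_0=\epsilon(s_0)$. Since $s_0\ge\delta$, we obtain $\varepsilon_0\le\min\{\bar\lambda/\delta,\ \mathrm{Var}(\lambda)/\delta^2\}$.

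The variable $\lambda$ is distributed as a sum of independent terms with second moments $\theta_i^2\|\mathbf D_{k_i}\mathbf 1\|^2/k_i=2\theta_i^2/k_i$. Hence $\mathrm{Var}(\lambda)\le2a_1^2/k_{\min}$. Also $\bar\lambda\le2a_1/k_{\min}$. This proves the bound on $\varepsilon_0$.

The matrices $\boldsymbol\Sigma^{-1}$ and $\widehat{\mathbf T}$ are functions of $\mathbf H$. At an eigenvalue $s\ge s_0$, their ratio is $(s+\psi(s))/(s+\psi(s_0))$. This is at least one because $\psi$ is nondecreasing. It is at most $\kappa_*$ by Lemma 3.1, since $\psi(s_0)\ge\psi(0)=1/G(0)$. It is also at most
$$1+\frac{\bar\lambda-\psi(s_0)}{s_0+\psi(s_0)}=1+\varepsilon_0 .$$
This proves (5). The eigenvalues of the symmetric matrix $\boldsymbol\Sigma\widehat{\mathbf T}$ are the reciprocals of these ratios, which gives the last assertion. ∎

**Comparison with (1).** If all $k_i>2$, then $K_rc_2\ge(2d_2+1)c_2\ge2c_1$. The parenthesis in (1) is at least $4/k_{\min}$, and $c_2\ge2a_1$. The spectral norm of (1) is therefore at least
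$$\frac{2a_1}{k_{\min}\delta}\cdot8(a_1\delta+c_1^2).$$
If $\delta\le1/4$, then $8c_1^2>1$. Otherwise, $8(a_1\delta+c_1^2)\ge8a_1(1-c_1)\ge4a_1\ge a_1/\delta$. In both cases this norm is at least the bound on $\varepsilon_0$ in (5).

## C PROOF OF THEOREM 3.3

Both lower bounds use the following limit.

**Lemma C.1.** *Fix $K\ge2$ and $\sigma>0$. There are instances with $d_2=1$, $k_d=K$, and $k_{\min}\to\infty$ along which $\boldsymbol\Sigma'\triangleq K_s\theta_0\theta_d\boldsymbol\Sigma$ converges to $W_\sigma(\mathbf D_K)$. Each satisfies $\boldsymbol\Sigma'\preceq\mathbf D_K^{-1}$.*

*Proof.* For $j\ge2$, take $d_1=j$, $\gamma_j=\pi\sigma^2j^2/16$, and $\theta_d=(2+2j\gamma_j+1/j)^{-1}$. For $i\le j$, take $k_i=j^2$ and $\theta_i=\gamma_j\theta_d$. Then $\delta=\theta_d/j$ and
$$\boldsymbol\Sigma'=\int_0^\infty e^{-t\mathbf D_K}e^{-t/j}\,h_{j^2}(\gamma_jt)^j\,dt\preceq\mathbf D_K^{-1}.$$
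For fixed $t>0$, (8) and (9) give
$$j\big(1-h_{j^2}(\gamma_jt)\big)=\frac2j\Big(2\sqrt{\gamma_jt/\pi}\,(1+o(1))+O(\gamma_j^2t^2/j^6)\Big)\to\sigma\sqrt t .$$
Hence $h_{j^2}(\gamma_jt)^j\to e^{-\sigma\sqrt t}$, and dominated convergence applies. ∎

Suppose Theorem 3.3 fails for some $\kappa,b,k_0$, and put $F_\sigma=1/W_\sigma$. By Lemma C.1 and compactness, for each $\sigma$ and each large $K$ there is a symmetric $\mathbf U_K$ of bandwidth $b$ with
$$\mathbf U_K\preceq F_\sigma(\mathbf D_K)\preceq\kappa\mathbf U_K .$$

Test these inequalities on $\mathbf w=K^{-1/2}(e^{\mathrm i\omega x})_{x=1}^K$, and put $s=2-2\cos\omega$. Since $\|\mathbf D_K\mathbf w-s\mathbf w\|^2=2/K$ and $F_\sigma$ is continuous on $[0,4]$, we have $\mathbf w^*F_\sigma(\mathbf D_K)\mathbf w\to F_\sigma(s)$ as $K\to\infty$. The form $\mathbf w^*\mathbf U_K\mathbf w$ is a polynomial in $s$ of degree at most $b$, bounded on $[0,4]$ uniformly in $K$. Pass to a convergent subsequence and use $F_\sigma(s)=\sigma^2F_1(s/\sigma^2)$. We obtain a polynomial $P_\sigma$ of degree at most $b$ with
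$$P_\sigma\le F_1\le\kappa P_\sigma\quad\text{on }[0,4/\sigma^2].$$

On this interval, $0\le P_\sigma(s)\le\kappa_*(s+\frac12)$. By equivalence of norms on polynomials of degree at most $b$, the coefficient of $s^i$ in $P_\sigma$ is $O(\sigma^{2i-2})$ as $\sigma\to0$. The constant coefficient lies in $[0,\frac12]$. Along a subsequence, $P_\sigma$ therefore converges to an affine function $P$ with $P\le F_1\le\kappa P$ on $[0,\infty)$.

Since $F_1(0)=\frac12$ and $F_1(s)/s\to1$, the first inequality forces $P(s)\le s+\frac12$. Thus $F_1(s)\le\kappa(s+\frac12)$ for all $s\ge0$, contradicting $\kappa<\kappa_*$. ∎

## D PROOF OF THEOREM 4.1(a)

Rescale $\mathbf L$ and $\mathbf H$ by a common factor so that $G(0)=2$. It suffices to find $G_m(s)=\sum_jp_j/(s+\lambda_j)$ with $0\le G_m/G-1\le Ce_m$ on $(0,\infty)$.

**Nodes.** We use Ganelius's theorem in the form of Jang and Haber [2001, Lemma 1], with exponent $1/8$; see also Tanaka et al. [2016, Theorems 2.6 and 4.2]. There is an absolute constant $C_0$ such that, for each $N\ge2$, certain explicit $\alpha_1,\dots,\alpha_N\in(0,1]$ satisfy
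$$\max_{0\le x\le1}x^{1/8}\prod_{j=1}^N\Big|\frac{x-\alpha_j}{x+\alpha_j}\Big|\le\gamma\triangleq C_0e^{-\pi\sqrt{N/8}}. \tag{12}$$
The first $N_0=N-\lceil\frac\pi4\sqrt{N/8}\,\rceil$ nodes are $\alpha_j=\exp\big(\pi\sqrt{8(j-1)}-\pi\sqrt{8N_0}\big)$. After enlarging $C_0$, (12) also holds for $N=0$, and for $N=1$ with $\alpha_1=1$.

Take $N=m-1$. Since $\sqrt{N_0}-\sqrt{j-1}\ge(N_0-j+1)/(2\sqrt{N_0})$, the first $N_0$ nodes sum to at most $\sqrt{N_0}/(\pi\sqrt2)$. Hence $\sum_j\alpha_j\le2\sqrt m$. Set
$$\ell=\lceil5\sqrt m\,\rceil,\qquad\eta=\frac1{2e^2\ell},\qquad z_j=\frac\eta{\alpha_j}-\eta\ge0,\qquad B(y)=\prod_{j=1}^N\frac{y-\eta/\alpha_j}{y+\eta/\alpha_j}.$$
Then $2\sum_j\alpha_j\le\ell-1$ and $B(y)B(-y)=1$. For $y\ge\eta$, (12) with $x=\eta/y$ gives
$$|B(y)|\le\min\{1,\gamma(y/\eta)^{1/8}\}. \tag{13}$$

**Construction.** Let $\Pi(x)=x\prod_j(x+z_j)$ and
$$\mathcal U=\{P(\mathbf L)\Pi(\mathbf L)^{-1}\mathbf u:\ P\text{ a real polynomial of degree at most }m-1\}.$$
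Choose a basis $(\mathbf w_j)$ of $\mathcal U$ in which the quadratic form of $\mathbf L$ is the identity and that of $\mathbf L^2$ is diagonal, with entries $\lambda_j>0$. Put $p_j=(\mathbf w_j^\top\mathbf L\mathbf u)^2/\lambda_j$. By partial fractions, the inner products involved are determined by $G$ and its derivatives at $0,z_1,\dots,z_N$.

Minimizing coordinate by coordinate, with $\|\mathbf x\|_{\mathbf A}^2=\mathbf x^\top\mathbf A\mathbf x$,
$$\min_{\mathbf w\in\mathcal U}\big\|(s\mathbf I+\mathbf L)^{-1}\mathbf u-\mathbf w\big\|^2_{\mathbf L(s\mathbf I+\mathbf L)}=1-sG(s)-\sum_j\frac{p_j\lambda_j}{s+\lambda_j}. \tag{14}$$
At $s=0$ the minimum is zero, because $\mathbf L^{-1}\mathbf u\in\mathcal U$. So $\sum_jp_j=1$, and (14) equals $s(G_m(s)-G(s))$. In particular, $G_m\ge G$.

**Error.** By continuity, we may take $s>0$ different from all $z_j$. Put $\bar s=s+\frac12$. We adapt the product-form trial functions of rational Krylov analysis [Druskin et al. 2009] and define
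$$R(x)=\frac{s(x-\frac12)}{\bar s\,x}\,B(s+\eta)B(x-\eta).$$
Then $R\Pi$ is a polynomial of degree at most $m$, and $R(-s)=1$. Hence $(s\mathbf I+\mathbf L)^{-1}(\mathbf I-R(\mathbf L))\mathbf u\in\mathcal U$, and (14) is at most $\mathrm E[\lambda R(\lambda)^2/(s+\lambda)]$. Using $1/G(s)\le\kappa_*\bar s$ and $s/(s+\lambda)\le\bar s/(\bar s+\lambda)$, we get
$$\frac{G_m(s)}{G(s)}-1\le\kappa_*\,\mathrm E\Big[B(s+\eta)^2B(\lambda-\eta)^2\frac{(\lambda-\frac12)^2}{\lambda(\bar s+\lambda)}\Big]. \tag{15}$$

*On $\{\lambda\ge2\eta\}$.* By (13), the integrand is at most
$$\gamma^4\eta^{-1/2}(\bar s\lambda)^{1/4}\Big(\min\{1,\lambda/\bar s\}+\frac1{4\bar s\lambda}\Big).$$
Integrating the tail bound (10) against the derivative of $(\bar sx)^{1/4}\min\{1,x/\bar s\}$ gives
$$\mathrm E\big[(\bar s\lambda)^{1/4}\min\{1,\lambda/\bar s\}\big]\le\sqrt\pi\,(\tfrac53+1)<5 .$$
Since $\bar s\ge\frac12$ and $\mathrm E\lambda^{-1}=2$, Jensen's inequality gives $\frac14\mathrm E(\bar s\lambda)^{-3/4}<1$. This event thus contributes at most $6\gamma^4\eta^{-1/2}$.

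*On $\{\lambda<2\eta\}$.* Put $x=\lambda/\eta$. By the weighted arithmetic–geometric mean inequality, the $j$th factor of $|B(\lambda-\eta)|$ satisfies
$$\frac{1+\alpha_j-\alpha_jx}{1-\alpha_j+\alpha_jx}\le\Big(\frac ex\Big)^{\alpha_j}.$$
Since $e/x>1$, the integrand in (15) is at most $(e\eta/\lambda)^{\ell-1}/(2\lambda)$. By (11), this event contributes at most $\frac12(e\eta)^{\ell-1}(2\ell)^\ell=\ell e^{1-\ell}$.

Altogether,
$$\frac{G_m(s)}{G(s)}-1\le\kappa_*\Big(6e\,C_0^4\sqrt{2\ell}\;e^{-\pi\sqrt{2(m-1)}}+\ell e^{1-\ell}\Big)\le Ce_m,$$
because $\ell=\lceil5\sqrt m\,\rceil$ and $5>\pi\sqrt2$. ∎

## E PROOF OF THEOREM 4.1(b)

Set $\tau=\pi\sqrt{2m}$, $\xi_0=e^{-\tau}/2$, and $\sigma=\xi_0\sqrt\tau$. For a real power series $f$, let $\|f\|^2$ be the sum of its squared coefficients. We construct two contrasts that are correlated under $\boldsymbol\Sigma$ but uncorrelated under $\mathbf S$.

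**Step 1: covariance across the midpoint.** The function $e^{-\sigma\sqrt t}$ is the Laplace transform of the Lévy law
$$\nu(dx)=\frac{\sigma}{2\sqrt\pi}x^{-3/2}e^{-\sigma^2/(4x)}dx,$$
so $W_\sigma(s)=\int(s+x)^{-1}\nu(dx)$. Write $x=4\xi^2/(1-\xi^2)$ and $\rho=(1-\xi)/(1+\xi)$, with $\xi\in(0,1)$. Then $\rho+1/\rho=2+x$ and
$$\nu(dx)\ge\frac\sigma{2\sqrt\pi}\,\xi^{-2}e^{-\sigma^2/(16\xi^2)}d\xi .$$

For even $K$, label the nodes $-K/2,\dots,K/2-1$. As $K\to\infty$, the $(i,j)$ entry of $(\mathbf D_K+x\mathbf I)^{-1}$ increases to the Green function on $\mathbb Z$, which is $\rho^{|i-j|+1}/(1-\rho^2)\le1/x$.

For a polynomial $f$, let $\mathbf b_f$ carry the coefficients of $(1-z)f(z)$ on the nodes $0,1,2,\dots$. Let $\mathbf a_f$ carry the same coefficients on $-1,-2,\dots$. Since $1/x$ is $\nu$-integrable and $\rho\ge1/3$ for $\xi\le1/2$,
$$\lim_{K\to\infty}\mathbf a_f^\top W_\sigma(\mathbf D_K)\mathbf b_f=\int\rho^2\xi f(\rho)^2\,\nu(dx)\ge\Gamma(f), \tag{16}$$
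where
$$\Gamma(f)\triangleq\frac\sigma{18\sqrt\pi}\int_{\xi_0}^{1/2}f(\rho)^2e^{-\sigma^2/(16\xi^2)}\frac{d\xi}\xi .$$
For any vector $\mathbf v$, we have $|\mathbf b_f^\top\mathbf v|=|\sum_if_i(v_i-v_{i+1})|\le\|f\|\,(\mathbf v^\top\mathbf D_K\mathbf v)^{1/2}$. Hence
$$\mathbf a_f^\top\mathbf D_K^{-1}\mathbf a_f=\mathbf b_f^\top\mathbf D_K^{-1}\mathbf b_f\le\|f\|^2. \tag{17}$$

**Step 2: test functions.** Let $f(z)=B(z)\,(1-(1-\xi_0)z)^{-1/2}$, where $B$ is now any real Blaschke product on the unit disk with at most $m$ zeros. Multiplication by $B$ preserves $\|\cdot\|$, and $\binom{2i}{i}4^{-i}\le i^{-1/2}$. So
$$\|f\|^2\le1+\log(1/\xi_0)\le2\tau .$$

In the variable $\xi$, each factor of $B(\rho)$ has modulus $|\xi-\zeta|/|\xi+\bar\zeta|$ for some $\zeta$ with positive real part. This is at least $\big|\xi-|\zeta|\big|/(\xi+|\zeta|)$. As in Newman [1964], the identity $\int_0^\infty\log\frac{|\xi-1|}{\xi+1}\frac{d\xi}\xi=-\pi^2/2$ then gives
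$$\int_{\xi_0}^{1/2}\log B(\rho)^2\,\frac{d\xi}\xi\ge-\pi^2m .$$

On $[\xi_0,1/2]$, we have $1-(1-\xi_0)\rho\le3\xi$. Under the probability measure $d\xi/(\tau\xi)$ on this interval, $\log(\xi_0/\xi)$ has mean $-\tau/2$, and $\sigma^2/(16\xi^2)$ has mean at most $1/32$. Jensen's inequality yields
$$\Gamma(f)\ge\frac{\tau^{3/2}}{54\sqrt\pi}\exp\Big(-\frac{\pi^2m}\tau-\frac\tau2-\frac1{32}\Big)=4c_0\tau^{3/2}e^{-\tau},$$
where $c_0>0$ is an absolute constant.

Let $f^{[N]}$ be the truncation of $f$ to degree less than $N$. Then $|f(\rho)-f^{[N]}(\rho)|\le\sqrt{2\tau}\,\rho^N/\sqrt{1-\rho^2}$. This tends to zero uniformly in $B$ and in $\xi\in[\xi_0,1/2]$. Fix $N$ so that $\Gamma(f^{[N]})\ge2c_0\tau^{3/2}e^{-\tau}$ for every $B$.

The truncations lie in a bounded subset of a finite-dimensional space. By (16) and Lemma C.1, we can therefore fix $K$, and then one instance, such that
$$\mathbf a^\top\boldsymbol\Sigma'\mathbf b\ge c_0\tau^{3/2}e^{-\tau}\quad\text{for every }B, \tag{18}$$
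where $\mathbf a=\mathbf a_{f^{[N]}}$ and $\mathbf b=\mathbf b_{f^{[N]}}$.

**Step 3: choice of $B$.** Let $\mathbf S$ be as in the theorem, scaled by the same factor as $\boldsymbol\Sigma'$. The requirement that $\mathbf S\mathbf b$ vanish on the negative nodes amounts to at most $m$ linear conditions on $f^{[N]}$. We satisfy them by a real version of the argument of Fisher and Micchelli [1980].

For a nonzero real polynomial $P$ of degree at most $m$, let $P^\#$ be the unique polynomial with no zeros in the open disk, $|P^\#|=|P|$ on the circle, and $P^\#(0)>0$. It is obtained by reflecting the interior zeros of $P$, so it is real and has degree at most $m$. The quotient $B=P/P^\#$ is a real Blaschke product with at most $m$ zeros.

The map $P\mapsto P^\#$ is even. It is also continuous: if $P_i\to P\neq0$, the polynomials $P_i^\#$ are bounded, and each limit point equals $P^\#$ by Hurwitz's theorem and uniqueness. Thus $f^{[N]}$ is an odd continuous function of $P$ on the unit sphere of $\mathbb R^{m+1}$. By the Borsuk–Ulam theorem, some $P$ satisfies all the conditions.

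For this choice, $\mathbf a^\top\mathbf S\mathbf b=0$. Using (18), the assumed bounds on $\mathbf S$, $\boldsymbol\Sigma'\preceq\mathbf D_K^{-1}$, and (17),
$$c_0\tau^{3/2}e^{-\tau}\le\mathbf a^\top(\boldsymbol\Sigma'-\mathbf S)\mathbf b\le\varepsilon\,(\mathbf a^\top\boldsymbol\Sigma'\mathbf a)^{1/2}(\mathbf b^\top\boldsymbol\Sigma'\mathbf b)^{1/2}\le2\tau\varepsilon .$$
Hence $\varepsilon\ge\frac12c_0\sqrt\tau\,e^{-\tau}=ce_m$. ∎

## F PROOF OF COROLLARY 4.2

Let $\mathbf N$ be the diagonal matrix of noise precisions, with zeros at unobserved nodes. The posterior covariance matrices are $\mathbf C=(\boldsymbol\Sigma^{-1}+\mathbf N)^{-1}$ and $\mathbf C_{\mathbf S}=(\mathbf S^{-1}+\mathbf N)^{-1}$. They satisfy $\mathbf C\preceq\mathbf C_{\mathbf S}\preceq(1+\varepsilon)\mathbf C$, which gives the variance bound.

Put $\boldsymbol\Delta=\boldsymbol\Sigma^{-1}-\mathbf S^{-1}\succeq\mathbf 0$ and $\boldsymbol\mu=\mathbf M-\beta\mathbf 1$. Then $\mathbf M_{\mathbf S}-\mathbf M=\mathbf C_{\mathbf S}\boldsymbol\Delta\boldsymbol\mu$. Also $\boldsymbol\Delta\preceq\varepsilon\mathbf C_{\mathbf S}^{-1}$ and $\boldsymbol\Delta\preceq\frac\varepsilon{1+\varepsilon}\boldsymbol\Sigma^{-1}$. If $\mathbf v$ is the contrast between $\tilde{\mathcal R}$ and $\mathcal R$, the Cauchy–Schwarz inequality gives
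$$|\mathbf v^\top(\mathbf M_{\mathbf S}-\mathbf M)|^2\le\varepsilon V_{\mathbf S}\cdot\frac\varepsilon{1+\varepsilon}\boldsymbol\mu^\top\boldsymbol\Sigma^{-1}\boldsymbol\mu\le\varepsilon^2V\,\boldsymbol\mu^\top\boldsymbol\Sigma^{-1}\boldsymbol\mu .$$
The expected positive part of a normal variable is $1$-Lipschitz in its mean and $(2\pi)^{-1/2}$-Lipschitz in its standard deviation. Since $0\le\sqrt{V_{\mathbf S}}-\sqrt V\le\varepsilon\sqrt V/2$ and $1/(2\sqrt{2\pi})<1/5$, the claim follows. ∎
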